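# Near-Optimal Second-Order Regret for Distributed Channel Allocation Over a Shared Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed channel allocation, $N$ links must learn which of $K$ channels each of them should use, with no base station and no control channel. Zafaruddin, Bistritz, Leshem and Niyato proved that a regret of $O(\log T)$ is achievable when the mean qualities belong to a known table of service levels. We resolve this regret to second order, up to logarithmic factors. For a fixed table, we give a protocol whose regret at every horizon $T\ge2$ is at most
$$c(Q)\ln T+NK\sqrt{\ln T}\cdot\operatorname{polylog}(K+\ln T),$$
where $c(Q)$ is the Graves–Lai constant of the matrix $Q$ of means. Links observe only their own rewards and collisions, and know neither $N$ nor $T$. For two-point rewards the first term is optimal on every instance. We also prove that, for $N=K$ and five service levels, even a centralized protocol must pay a second term of order $NK\sqrt{\ln T}$ on some instance. The main tool is a decomposition of a circulation into a sequence of simple cycles with a nearly quadratic total number of arc changes.

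## I. Introduction

Links that share a spectrum see different fading and interference on each channel, so the best allocation solves an assignment problem. In an ad-hoc network the weights of this problem are unknown, and each link can measure only its own row. The network loses throughput both when it tries inferior channels and when it spends slots on coordination.

Zafaruddin et al. [1] studied this problem when the mean quality of service (QoS) is a multiple of a known resolution. Let $L$ be the ratio of the largest QoS level to the resolution. Their main theorem gives an expected regret of $O(\log T)$. The proof yields a coefficient $O(N^3KL^2+N^2K^2L\,2^{b})$, where $b$ is the final number of back-off bits, and an additive constant that is not quantified.

We work in the same model. We replace the coefficient by the optimal one, $c(Q)\le NKL/8$, and bound all the remaining regret at every horizon. The remainder is nearly linear in $NK$, the number of unknown means, and grows essentially like $\sqrt{\ln T}$. A converse shows that both features are necessary, even with a base station.

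The obstacle to such a remainder is the size of the exploration plan. A plan that attains $c(Q)$ may involve on the order of $NK$ allocations, each moving on the order of $N$ links. Listing them would cost on the order of $N^2K$. We show that every plan can be rearranged, with the same samples and the same cost, so that the links change channels only $O(NK\ln^4K)$ times in total.

### A. Related Works

Logarithmic or nearly logarithmic regret with link-dependent means was obtained in [2]–[5]; see the survey [6]. The best distributed guarantee we know for this setting is that of BEACON [7]. It gives $O(N^2KL\ln T)$ in our model, up to logarithms of $K$, and needs neither a QoS table nor independence across links. Using these two assumptions of [1], we gain a factor $N$ in the worst-case coefficient, reach the exact coefficient, and control the next term. When all links have the same means, the exact first-order coefficient was attained in [8].

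For a centralized learner, the first-order theory is due to [9], [10]. It is made computationally efficient for combinatorial problems in [11], and [12] gives non-asymptotic versions for general model classes. In ordinary bandits the second-order term has order $\ln\ln T$ [13]. Here it is larger because several alternatives can be equally hard to exclude. The same mechanism produces a square-root term in multihypothesis sequential testing [14].

Several of our ingredients are borrowed. Estimating a model and then testing it goes back to Chernoff [15], and is used for regret minimization in [9], [16]. Seating by musical chairs is from [17]. Ranking by sequential hopping and signalling by collisions are from [18], and a leader is used in [5], [7], [8]. Our assignment routine adapts the cutting-plane protocol of Blikstad et al. [19]. We also use random hitting sets for paths as in [20], and a regularized exploration design in the spirit of [21]. To our knowledge, the cycle schedule (Lemma 7), the regret bound (Theorem 5) and the second-order converse (Theorem 10(b)) are new.

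### B. Outline

Section II sets up the model, and Section III gives the protocol and the main theorem. Sections IV, V and VI treat assignment, verification and testing. Section VII states the lower bounds, and Section VIII concludes. Full proofs are in the appendices.

## II. System Model

There are $N$ links and $K\ge\max\{N,2\}$ channels. Time is slotted and all links start together. We normalize the QoS table to
$$\mathcal Q=\{Q_1<\dots<Q_M\}\subseteq\{0,1/L,\dots,1\},\qquad Q_M=1,\quad M\ge2,$$
and put $\Delta_{\max}=Q_M-Q_1$. The links know $K$ and $\mathcal Q$. They have private randomness and no identifiers.

A *pair* $e=(n,i)$ is a link together with a channel. Its instantaneous QoS $q_e(t)\in[Q_1,Q_M]$ has mean $Q_e\in\mathcal Q$. These variables are independent over $e$ and $t$, and identically distributed in $t$. An instance is *two-point* if they all take values in $\{Q_1,Q_M\}$.

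A link that is alone on its channel receives and observes its instantaneous QoS. Links that share a channel receive zero and detect the collision. The model of [1] also lets a link listen silently. Our protocol does not need this, and our lower bounds allow it.

An *allocation* $a$ is an injection from links to channels, viewed also as a set of $N$ pairs. Write $Q(a)=\sum_{e\in a}Q_e$, $Q^*=\max_aQ(a)$ and $g(a)=Q^*-Q(a)$. The maximizer need not be unique. A pair is *optimal* if it belongs to some maximizer.

**Definition 1.** The *loss* of a slot is $Q^*$ minus the sum of the means of its collision-free pairs. The expected regret $\bar R(T)$ is the expected total loss of the first $T$ slots.

This equals the expected regret of [1]. The collision-free pairs of a slot extend to an allocation, so every loss is a multiple of $1/L$ in $[0,N]$.

Let $\operatorname{kl}$ be the Bernoulli Kullback–Leibler divergence, and set
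$$d(x,y)=\operatorname{kl}\Big(\frac{x-Q_1}{\Delta_{\max}},\frac{y-Q_1}{\Delta_{\max}}\Big).$$
By Pinsker's inequality, distinct levels $x,y$ satisfy
$$d(x,y)\ge2(x-y)^2\ge2/L^2.\tag{1}$$

**Definition 2.** A matrix $Q'\in\mathcal Q^{N\times K}$ is *confusing* for $Q$ if $d(Q_e,Q'_e)<\infty$ for all $e$, $Q'_e=Q_e$ for all optimal pairs $e$, and $\max_aQ'(a)>Q^*$. The Graves–Lai constant is
$$c(Q)=\min_{\lambda\ge0}\Big\{\sum_a\lambda_ag(a):\ \sum_a\lambda_a\sum_{e\in a}d(Q_e,Q'_e)\ge1\ \text{ for all confusing }Q'\Big\}.\tag{2}$$

**Lemma 3.** *Program (2) is feasible, and $c(Q)\le NKL/8$.*

*Proof:* A mixture of allocations regularized by a logarithmic barrier, suitably scaled, is feasible. See Appendix B. ∎

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## III. Protocol Description

An initialization gives every link the value of $N$ and a distinct rank in $\{1,\dots,N\}$. We name the links by their ranks and call link 1 the *leader*. The protocol then uses three operations.

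* **Sweep.** In slot $j=1,\dots,K$, link $n$ uses channel $n+j$ modulo $K$. Every pair is sampled once.
* **Transfer.** All links sit on a commonly known allocation. To send a 1, the sender moves to the receiver's channel for one slot. To send a 0, it stays. No other link is affected.
* **Global maximum.** Each link holds a $w$-bit word. The maximum is passed up a binomial tree and back down by parallel transfers, with link $n$ sitting on channel $n$. This takes $2w\lceil\log_2N\rceil$ slots. It also implements broadcasts and votes.

Define
$$A=NK\lceil L^2+\ln^4K\rceil,\qquad z_k=2\ln(2KLk),\qquad r_k=\lceil50kL^2z_k\rceil,\qquad r_0=0.$$

**Definition 4.** Time after the initialization is divided into *sessions*. A session has an *opening*, which produces an estimate $\hat Q$ and an allocation $\hat a$. The opening is followed by *packets* $k=1,2,\dots$, which test $\hat Q$ and exploit $\hat a$. A failed test ends the session.

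**Algorithm 1.** Initialize (Lemma 6), and then repeat the following session.

*Opening.*

1. Perform $r_1$ sweeps. Each link rounds its sample means to the nearest levels of $\mathcal Q$, which gives its row of $\hat Q$.
2. Agree on an allocation $\hat a$ that is optimal for $\hat Q$ (Lemma 6).
3. Sitting on $\hat a$, the links transfer their rows to the leader in turn. The leader sets $\rho=\lceil A/(1+c(\hat Q))\rceil$.

*Packet $k$.*

1. **Exploration Phase.** Perform $r_k-r_{k-1}$ sweeps.
2. **Verification Phase.** The leader distributes $\rho$ and a sampling schedule, and the links execute the schedule (Lemma 8).
3. **Test Phase.** Let $n_e$ and $\bar q_e$ be the number and the average of the samples of $e$ from the sweeps and schedules of packets $1,\dots,k$ of this session. Pair $e$ passes if
$$|\bar q_e-\hat Q_e|\le\begin{cases}\Delta_{\max}\sqrt{z_k/n_e},&Q_1<\hat Q_e<Q_M,\\0,&\text{otherwise.}\end{cases}\tag{3}$$
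Each link checks its own pairs, and a vote follows. If any pair fails, a new session starts and all samples are discarded.
4. **Exploitation Phase.** Play $\hat a$ for $\lceil\exp(\rho k^2)\rceil$ slots.

**Theorem 5 (Main Theorem).** *For every instance of the model of Section II and every $T\ge1$, Algorithm 1 satisfies*
$$\bar R(T)\le c(Q)\ln T+C\ln(KL+\ln T)\Big(\sqrt{(1+c(Q))\,A\ln T}+A\Big).\tag{4}$$
*In particular, for a fixed QoS table, uniformly in $N$, $K$, $T$ and the instance,*
$$\bar R(T)\le c(Q)\ln T+O\Big(NK\big(\ln^2K\,\sqrt{\ln T}+\ln^4K\big)\ln(K+\ln T)\Big).\tag{5}$$

*Proof:* When $\hat Q=Q$, Lemma 8 shows that $k$ packets lose about $c(Q)\rho k^2+Ak$, and they cover more than $\exp(\rho k^2)$ slots. By Lemma 9, sessions that end contribute little. The computation is in Appendix A. ∎

### A. Implementation Issues

All signalling takes place in ordinary slots and is charged to the regret in (4). Local computation is not charged, and it is much heavier than in [1]: the links compute centroids of polytopes and the leader solves (2). We make no claim about running time and have not optimized the constants. Unlike the auction of [1], our protocol deliberately sends estimates through collisions.

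## IV. Opening - Agreeing on an Allocation

Sending $\hat Q$ to the leader takes at least $(N-1)K$ slots. This is affordable only if the other links already transmit optimally in the meantime. We therefore solve the assignment problem first, without collecting the matrix.

**Lemma 6.** *(a) The links can obtain $N$ and distinct ranks without error, and finish in the same slot, within $CK\ln K$ slots in expectation.*

*(b) Suppose each ranked link knows its row of $\hat Q$. Then all links can learn a common $\hat Q$-optimal allocation, deterministically, within $CK\ln K\ln^2(2KL)$ slots.*

*Proof:* Part (a) combines [17] and [18] with a termination check. Part (b) runs the dual cutting-plane method of [19], with one global maximum per cut. See Appendix C. ∎

## V. Verification Phase - Sampling With Few Channel Changes

A deviation from $\hat a$ moves links along cycles, so a sampling plan is a circulation. Each link must be told when it takes part in a cycle. The next lemma keeps these instructions short. All intervals below are half-open.

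**Lemma 7 (Cycle Schedule).** *Let $f\ge0$ be a real circulation on a loopless directed multigraph with $v\ge2$ vertices and $m\ge1$ arcs. There are $\Lambda\ge0$ and simple directed cycles $\Gamma(t)$, $t\in[0,\Lambda)$, with the following property. For each arc $e$, the set $\{t:e\in\Gamma(t)\}$ has measure $f_e$ and is a union of $I_e$ intervals, where*
$$\sum_eI_e\le C(m+v^2)\ln^4(m+v).$$

*Proof:* Subpaths with the same endpoints and the same length are treated as interchangeable, and are sorted in time at each length scale. A girth condition keeps the resulting closed walks simple. See Appendix D. ∎

For comparison, the usual cycle decomposition gives the bound $mv$, which is cubic in $v$ for dense graphs.

**Lemma 8.** *The leader can choose rates $x_e\ge0$, depending only on $\hat Q$, such that*
$$\sum_ex_e\,d(\hat Q_e,Q'_e)\ge1\tag{6}$$
*for every $Q'\in\mathcal Q^{N\times K}$ for which all these divergences are finite and $\hat a$ is not optimal. The verification phase of packet $k$ can be carried out, deterministically given $\hat Q$, so that:*

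1. *every pair $e$ is sampled at least $2k\rho x_e$ times;*
2. *the phase lasts at most $C(2KLk)^6$ slots;*
3. *if $\hat Q=Q$, its loss, including all signalling, is at most $2k\rho\,c(Q)+CAz_k$.*

*Proof:* We convert a solution of (2) into a circulation, apply Lemma 7, and round to whole slots. See Appendix E. ∎

## VI. Test Phase - Detecting a Wrong Estimate

The test (3) is local, so no statistics need to be exchanged. Together, the local tests still give the error exponent in (6).

**Lemma 9 (Error Probabilities).** *In each session, $\Pr(\hat Q\ne Q)\le(2KL)^{-48}$. Conditionally on $\hat Q$, the following hold almost surely.*

1. *If $\hat Q=Q$, the session ends in packet $k$ with probability at most $1/(32k^4)$.*
2. *If $\hat Q\ne Q$, the test of packet $k$ is reached and passed with probability at most $(2KLk)^{-50}$.*
3. *If $\hat a$ is not optimal for $Q$, that probability is at most $(2KLk)^{-50}\exp(-\rho k^2)$.*

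*Proof:* We multiply Chernoff bounds over the wrongly estimated pairs. The sweeps compensate for the tolerance in (3). See Appendix F. ∎

## VII. Lower Bounds

In this section a protocol may be centralized and may depend on $N$ and $T$. Let $R^*(T)$ be its largest expected regret over the two-point instances with the given $N$, $K$ and $\mathcal Q$. Put
$$h=\ln\frac{T}{1+R^*(T)}.$$

**Theorem 10.** *(a) On every two-point instance, $\bar R(T)\ge c(Q)(h-4L-1)$. Hence $R^*(T)\le T^{o(1)}$ implies $\liminf_T\bar R(T)/\ln T\ge c(Q)$.*

*(b) There are absolute constants $\kappa,C_0>0$ with the following property. Let $\mathcal Q=\{0,\frac14,\frac12,\frac34,1\}$, let $N=K\ge4$ be even, and let $\ln T\ge C_0\ln^2N$. Then every protocol has a two-point instance on which*
$$\bar R(T)\ge c(Q)\ln T+\kappa NK\sqrt{\ln T}.$$

*Proof:* Part (a) is the classical change of measure of [9], [10]. For part (b), we construct an instance in which half of the pairs must each be tested against two different levels. The two likelihood ratios fluctuate differently, and the learner has to wait for the slower one. See Appendix G. ∎

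## VIII. Conclusions

In the model of [1], distributed links can attain the centralized coefficient $c(Q)$ with a remainder that is nearly linear in $NK$ at every horizon. In the setting of Theorem 10(b), the best possible worst-case excess over $c(Q)\ln T$ is $NK\sqrt{\ln T}$, up to a factor polylogarithmic in $K$ and $\ln T$. This holds with or without a base station.

We have not determined that factor, or the best dependence of the remainder on $L$. Also, $c(Q)$ depends only on the means. A protocol that learns the whole reward distribution may do better on instances that are not two-point.

## Appendix A: Proof of Theorem 5

Write $c=c(Q)$. By Lemma 6(a), the initialization has expected loss at most $CNK\ln K\le CA$.

**Sessions with $\hat Q=Q$.** Lemma 3 gives $A\ge1+c$, so
$$\frac A{1+c}\le\rho\le\frac{2A}{1+c}.\tag{7}$$
The three steps of the opening lose at most $NKr_1$, $CNK\ln K\ln^2(2KL)$ and $2NK\lceil\log_2(L+1)\rceil$. The last bound holds because a transfer on an optimal allocation loses at most 2 per slot. Since $\ln K\ln(2KL)\le C(L^2+\ln^4K)$, the opening loses at most $CAz_1$.

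The sweeps of packets $1,\dots,k$ lose at most $NKr_k\le CAkz_k$. Each vote loses at most $CN\ln K$, and exploitation loses nothing. By Lemma 8, the loss of the session through packet $k$ is at most
$$\Phi_k=c\rho\,k(k+1)+CAkz_k.\tag{8}$$

**Bad sessions.** Call a session *good* if $\hat Q=Q$ and it never ends. Let $F$ be zero for a good session. For any other session, let $F$ be its total loss, not truncated at $T$. By Lemma 9, (7) and (8),
$$E[F;\hat Q=Q]\le\sum_{k\ge1}\frac{\Phi_k}{32k^4}\le CAz_1.$$

For any $\hat Q$, the opening lasts at most $C(2KL)^6$ slots, and the first three phases of packet $k$ last at most $C(2KLk)^6$ slots. Each slot loses at most $K$. Exploitation phase $k$ and packet $k+1$ occur only if test $k$ is passed, and exploitation has a loss only if $\hat a$ is not optimal. Lemma 9 therefore gives
$$E[F;\hat Q\ne Q]\le C(2KL)^{7-48}+\sum_{k\ge1}(2KLk)^{-50}\Big(C\big(2KL(k+1)\big)^7+2K\Big)\le C.$$

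Each session uses fresh samples. Given that it starts, it has the same law as the first session, and by Lemma 9 it is good with probability at least $1/2$. So the expected number of sessions is at most 2, and all bad sessions together have expected loss at most $2E[F]\le CAz_1$.

**The good session.** If its packet $k$ starts by time $T$, then $\exp(\rho(k-1)^2)\le T$, that is, $k\le1+\sqrt{(\ln T)/\rho}$. By (7),
$$c\rho k(k+1)\le c\ln T+3c\sqrt{\rho\ln T}+2c\rho\le c\ln T+3\sqrt{2cA\ln T}+4A,$$
$$Ak\le A+\sqrt{(1+c)A\ln T},\qquad z_k\le C\ln(KL+\ln T).$$
Substituting in (8), and adding the initialization and the bad sessions, proves (4). Lemma 3 then gives (5). ∎

## Appendix B: Proof of Lemma 3

Fix $\beta>0$. Let $y=\sum_a\mu_a\mathbf 1_a$ maximize $\sum_e(Q_ey_e+\beta\ln y_e)$ over convex combinations of indicator vectors of allocations. The constant vector $1/K$ is such a combination, so all $y_e$ are positive. Put $G=\sum_a\mu_ag(a)\ge0$. The derivative in the direction $\mathbf 1_a-y$ is nonpositive, which means
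$$G+\beta\sum_{e\in a}\frac1{y_e}\le g(a)+\beta NK\qquad\text{for all }a.\tag{9}$$
Taking $a$ optimal gives $G\le\beta NK$.

Let $Q'$ be confusing, and let $a$ be optimal for $Q'$. Then $g(a)\ge1/L$ and $\sum_{e\in a}(Q'_e-Q_e)\ge g(a)+1/L$. By (1), the Cauchy–Schwarz inequality and (9),
$$\sum_ey_ed(Q_e,Q'_e)\ge\frac{2(g(a)+1/L)^2}{\sum_{e\in a}1/y_e}\ge\frac{8\beta g(a)/L}{g(a)+\beta NK}\ge\frac{8\beta}{L(1+\beta NKL)}.$$
Dividing $\mu$ by the last quantity gives a feasible point of (2) with cost at most $NKL(1+\beta NKL)/8$. Let $\beta\to0$. ∎

## Appendix C: Proof of Lemma 6

**(a)** The links repeat the following round, in which seated links always use their seats.

* For $\lceil K\ln(2K)\rceil$ slots, each unseated link picks a uniformly random channel. It takes that channel as its seat if there is no collision.
* In $K$ further slots, each link that is still unseated visits channels $1,\dots,K$.

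Seats are distinct. A seated link detects a collision in the second part exactly when some link is unseated, so all links agree on whether to repeat the round. Each random attempt succeeds with conditional probability at least $1/K$. A round therefore seats everyone with probability at least $1-N/(2K)\ge1/2$.

Next, in slots $t=1,\dots,2K$, the link with seat $j$ uses channel $j$ if $t\le2j$, and channel $t-j$ modulo $K$ otherwise. Links with seats $j<j'$ cannot meet while both are waiting or both are moving. For $2j<t\le2j'$, they meet exactly at $t=j+j'$. Hence a link sees $N-1$ collisions in total, and those with $t\le2j$ count the seats below its own. This gives $N$ and the ranks.

**(b)** We use two classical facts.

* *Grünbaum's inequality* [22]: a half-space that excludes the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume.
* *Bipartite matching duality:* for weights $W_{n,i}\in[0,L]$ on a set of pairs, the maximum weight of a matching equals the minimum of $\sum u_n+\sum p_i$ over $u,p\ge0$ with $u_n+p_i\ge W_{n,i}$ on those pairs. Some minimizer has all entries in $[0,L]$.

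Let $W=L\hat Q$, an integer matrix with optimal value $W^*$, and let $D=N+K$. All links maintain the same polytope, initially $[0,L+1]^D$, and the same integer $V\ge W^*$, initially $NL$. In each step they compute the centroid $(u,p)$ of the polytope. One global maximum then either announces a triple $(n,i,W_{n,i})$ with $u_n+p_i<W_{n,i}$, or shows that there is none.

* If a triple is announced, the links add the constraint $u_n+p_i\ge W_{n,i}$.
* Otherwise the centroid is dual feasible. The links replace $V$ by $\min\{V,\lfloor\sum u_n+\sum p_i\rfloor\}$, which is still at least $W^*$. They add the constraint that the coordinates sum to at most $V-\frac12$.

In both cases the centroid is cut off. The links stop when the volume is below $(2D)^{-D}$. This takes at most $CK\ln(2KL)$ steps, each of at most $C\ln K\ln(2KL)$ slots.

Suppose that every matching of announced pairs had weight at most $V-1$. By duality, some $\zeta\in[0,L]^D$ with coordinate sum at most $V-1$ would satisfy all announced constraints. Since $V$ never increases, the cube $\zeta+[0,1/(2D)]^D$ would lie in the final polytope. This contradicts the stopping rule.

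So the announced pairs contain a matching of weight at least $V\ge W^*$. All links select one and extend it to an allocation by the same fixed rule. ∎

## Appendix D: Proof of Lemma 7

**Step 1: Grouping by length.** Repeatedly subtract from $f$ the largest possible multiple of a shortest directed cycle in its support. This writes $f$ as a sum of at most $m$ weighted cycles, in order of nondecreasing length. For each power of two $\gamma$, group the cycles whose length lies in $[\gamma,2\gamma)$.

Just before the first cycle of a group was subtracted, the support contained all arcs of the group and no cycle shorter than $\gamma$. A closed walk that repeats a vertex splits into two closed walks. Hence:

> (∗) Every closed walk of length less than $2\gamma$ on the arcs of the group is a simple cycle.

There are at most $\log_2v$ groups, and their schedules can be concatenated. It suffices to schedule one group with $C(m+v^2)\ln^3(m+v)$ intervals.

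**Step 2: Cut points.** Let $\sigma=\lceil5\ln(m+v)\rceil$. Let $J\ge0$ be the largest integer with $\sigma2^J\le\gamma$, or $J=0$ if there is none. In both cases $2\gamma\le4\sigma2^J$. We claim that there are vertex sets $V_0\supseteq V_1\supseteq\dots\supseteq V_J$, with $V_0$ the set of all vertices, such that:

* for $1\le j\le J$, every run of $\sigma2^j$ consecutive vertices on a cycle of the group meets $V_j$;
* $\sum_{j=1}^J4^j|V_j|^2\le4v^2J$.

To see this, form $V_j$ by keeping each vertex of $V_{j-1}$ independently with probability $1/2$. A given run misses $V_j$ with probability at most $\exp(-\sigma)$, and there are at most $mv^2$ runs over all $j$. So the first property fails with probability at most $1/9$. Also $E[4^j|V_j|^2]\le v^2+2^jv\le2v^2$, so the second fails with probability at most $1/2$ by Markov's inequality. Fix sets with both properties.

**Step 3: Types and rules.** Cutting a cycle at its vertices in $V_j$ gives its *level-$j$ pieces*, each with at most $\sigma2^j$ arcs. A level-0 piece is an arc, and its *type* is that arc. For $j\ge1$, the type of a piece is the triple formed by its first vertex, last vertex and length.

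Write $|\tau|$ for the length of type $\tau$, and $w(\tau)$ for the total weight of the cycles that have a piece of that type. Let $D_j$ be the number of level-$j$ types that occur. Then $D_0\le m$, and $D_j\le\sigma2^j|V_j|^2$ for $j\ge1$. Therefore
$$\sum_{j=0}^J2^jD_j\le m+4\sigma v^2J.\tag{10}$$

Each cycle gives a cyclic *word* of level-$J$ types. Each level-$(j+1)$ piece gives a *rule* $\tau\to\tau_1\cdots\tau_r$, where $\tau$ is its type and $\tau_1,\dots,\tau_r$ are the types of its level-$j$ pieces in order. Rules preserve endpoints and total length. The cycle weights induce nonnegative weights on words and rules that satisfy these linear equations:

1. the words containing a level-$J$ type $\tau$ have total weight $w(\tau)$;
2. the rules expanding a level-$(j+1)$ type $\tau$ have total weight $w(\tau)$;
3. the rules producing a level-$j$ type $\tau'$ have total weight $w(\tau')$.

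A feasible system of $r$ linear equations in nonnegative variables has a solution with at most $r$ nonzero entries. We may therefore reweight so that the equations still hold, at most $D_J$ words have positive weight, and for each $j$ at most $D_j+D_{j+1}$ rules from level $j+1$ to level $j$ have positive weight.

**Step 4: The schedule.** Any word obtained from an original word by applying rules can be expanded further into a closed walk on the arcs of the group. This walk has length less than $2\gamma$, so it is simple by (∗). In particular, no type occurs twice in such a word.

Place the retained words on consecutive time intervals whose lengths are their weights. Each level-$J$ type $\tau$ then occurs on a set $U_\tau$ of measure $w(\tau)$.

Suppose this holds at level $j+1$. Split each $U_\tau$, from left to right, among the retained rules that expand $\tau$, giving each rule a measure equal to its weight. Apply each rule on its part. By equation 3 and the absence of repeated types, each level-$j$ type $\tau'$ now occurs on a set of measure $w(\tau')$. At level 0 we obtain a simple cycle at every time, and every arc is used for the correct total time.

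**Step 5: Counting intervals.** Let $S_j=\sum_\tau|\tau|\,I(U_\tau)$, where the sum is over level-$j$ types and $I(\cdot)$ counts intervals. At the top level,
$$S_J\le2\gamma D_J\le4\sigma2^JD_J.$$
Splitting from left to right creates at most one extra interval per retained rule. An interval on which $\tau\to\tau_1\cdots\tau_r$ is applied contributes at most $\sum_i|\tau_i|=|\tau|$ to $S_j$. Hence
$$S_j\le S_{j+1}+\sigma2^{j+1}(D_j+D_{j+1}).$$
Summing and using (10),
$$\sum_eI_e=S_0\le5\sigma\sum_{j=0}^J2^jD_j\le5\sigma m+20\sigma^2v^2J\le C(m+v^2)\ln^3(m+v).\qquad∎$$

## Appendix E: Proof of Lemma 8

In this proof, gaps and optimality refer to $\hat Q$.

**Rates.** Take a solution $\lambda$ of (2) for $\hat Q$ with no weight on optimal allocations. This is possible because they contribute nothing to the constraints. Its total weight is at most $Lc(\hat Q)\le NKL^2/8$. For each optimal pair, add weight $L^2/2$ to one optimal allocation that contains it. The cost is still $c(\hat Q)$, and the total weight is at most $NKL^2$. Set
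$$x_e=\sum_{a\ni e}\lambda_a\quad(e\notin\hat a),\qquad x_e=L^2/2\quad(e\in\hat a).$$

Let $Q'$ be as in the lemma. If it differs from $\hat Q$ on an optimal pair $e$, then $x_e\ge L^2/2$ and (6) follows from (1). Otherwise $Q'$ is confusing for $\hat Q$, and (6) is a constraint of (2).

**The circulation.** Take the links and an extra vertex $0$ as vertices.

* Each pair $(n,i)\notin\hat a$ is an arc from $n$ to the link that holds channel $i$ under $\hat a$, or to $0$ if no link holds it. Its cost is $\hat Q_{n,\hat a_n}-\hat Q_{n,i}\in[-1,1]$.
* There is an arc of cost zero from $0$ to every link.

This graph has $N+1$ vertices and $NK$ arcs.

An allocation $a$ gives a circulation of cost $g(a)$. It consists of the arcs $a\setminus\hat a$, together with the arcs $0\to n$ for which $a$ leaves channel $\hat a_n$ unused. Conversely, a simple cycle gives an allocation: each link on the cycle moves to the channel of its outgoing arc, and the others stay. The gap of this allocation is the cost of the cycle.

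Let $f$ be the $\lambda$-weighted sum of these circulations. It has cost $c(\hat Q)$, and $f_e=x_e$ for all pairs $e\notin\hat a$. Lemma 7 gives a schedule with
$$S=\sum_eI_e\le CNK\ln^4K\le CA.$$
Each allocation contributes at most $2N$ arcs and each cycle has at least two, so $\Lambda\le N^2KL^2$.

**Rounding to slots.** Put $s=2k\rho$. The schedule has three parts.

1. In slot $j=0,\dots,\lceil s\Lambda\rceil-1$, play the allocation of $\Gamma(j/s)$. The number of uses of arc $e$ is within $I_e$ of $sf_e$. So the gaps sum to at most $s\,c(\hat Q)+S$.
2. For each pair $e=(n,i)\notin\hat a$, spend $I_e$ consecutive slots in which link $n$ uses channel $i$. The holder of $i$, if any, uses $\hat a_n$. These gaps sum to at most $2S$.
3. Play $\hat a$ for $\lceil sL^2/2\rceil$ slots.

There are no collisions, and every pair $e$ receives at least $sx_e$ samples. Since $\rho\le A\le CK^3L^2$, the schedule lasts at most $CkK^6L^4$ slots.

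**Distribution.** A link's deviations from $\hat a$ form a list of triples (channel, first slot, last slot). All the lists together contain at most $3S$ triples, each of at most $Cz_k$ bits.

The leader first broadcasts $\rho$, the length of the schedule and the $N$ list sizes. This takes at most $CNz_k\ln K$ slots and loses at most $CN^2z_k\ln K\le CAz_k$. It then transfers each list to its link while everyone sits on $\hat a$. This takes at most $CSz_k$ slots, each losing at most 2 when $\hat Q=Q$. Adding the durations and the losses proves the lemma. ∎

## Appendix F: Proof of Lemma 9

We use Hoeffding's bound [23, Theorem 1]. For the average of $n$ independent $[0,1]$ variables with mean $v$, and for $u\le v$,
$$\Pr(\text{average}\le u)\le\exp(-n\operatorname{kl}(u,v))\le\exp(-2n(u-v)^2).$$
The symmetric bound holds for the upper tail.

A rounding error requires a deviation of at least $1/(2L)$. Hence
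$$\Pr(\hat Q\ne Q)\le2NK\exp\big(-r_1/(2L^2)\big)\le2K^2(2KL)^{-50}\le(2KL)^{-48}.$$

Now condition on $\hat Q$, and define all tests as if the session never ended. The sampling slots are then deterministic, so the averages of different pairs are independent. By Lemma 8, at test $k$,
$$n_e\ge\rho k(k+1)x_e+r_k.\tag{11}$$

A pair with mean $Q_1$ or $Q_M$ is almost surely constant, so it is estimated correctly and always passes. If $\hat Q=Q$, test $k$ therefore fails with probability at most $2NK\exp(-2z_k)\le1/(32k^4)$. This proves part 1.

For parts 2 and 3, consider a pair with $\hat Q_e\ne Q_e$. Let $u$ and $v$ be $\hat Q_e$ and $Q_e$ rescaled to $[0,1]$. Then $0<v<1$, so $\operatorname{kl}(u,v)=d(\hat Q_e,Q_e)$ is finite. By symmetry assume $u<v$. Put $\delta=1/L$ and $t=\sqrt{z_k/n_e}$. Then $v\ge u+\delta$, and $t<\delta$ by (11). We claim that
$$\Pr(e\text{ passes})\le\exp\big(-n_e(1-5Lt)\operatorname{kl}(u,v)\big).\tag{12}$$

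If $u=0$, the tolerance in (3) is zero and (12) follows from Hoeffding's bound. Otherwise $u\ge\delta$. With $\varphi(y)=1/(y(1-y))$,
$$\operatorname{kl}(u,v)=\int_u^v(y-u)\varphi(y)\,dy,\qquad-\partial_u\operatorname{kl}(u,v)=\int_u^v\varphi(y)\,dy.$$
For $y\in[u,u+\delta/2]$ we have $\varphi(y)\le\frac32\varphi(y+\delta/2)$. Therefore
$$\int_u^v\varphi\le\frac52\int_{u+\delta/2}^v\varphi\le5L\operatorname{kl}(u,v).$$
Convexity in the first argument gives $\operatorname{kl}(u+t,v)\ge(1-5Lt)\operatorname{kl}(u,v)$. Passing requires a rescaled average of at most $u+t$, so (12) follows.

By the arithmetic–geometric mean inequality and (11),
$$n_e-5L\sqrt{z_kn_e}\ \ge\ \frac{k\,n_e}{k+1}-\frac{25}4(k+1)L^2z_k\ \ge\ \rho k^2x_e+\frac{25}2L^2z_k.$$
Multiply (12) over the wrongly estimated pairs and use (1). If $\hat Q\ne Q$, this gives
$$\Pr(\text{test }k\text{ is passed})\le\exp\Big(-25z_k-\rho k^2\sum_ex_ed(\hat Q_e,Q_e)\Big).$$
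Since $\exp(-25z_k)=(2KLk)^{-50}$, part 2 follows. Part 3 follows from (6) with $Q'=Q$. ∎

## Appendix G: Proof of Theorem 10

**A common estimate.** Let $Q'$ be confusing for $Q$. Let $Z$ be the log-likelihood ratio of $Q$ against $Q'$ for the observations of the $T$ slots. Let $\mathcal G$ be the event that at least $T/2$ slots have zero loss under $Q$.

The collision-free pairs of such a slot are all optimal for $Q$, so the slot loses at least $1/L$ under $Q'$. Every other slot loses at least $1/L$ under $Q$. By Markov's inequality, $\Pr_Q(\mathcal G^c)$ and $\Pr_{Q'}(\mathcal G)$ are both at most $2L\exp(-h)$.

For any event $\mathcal E$ we have $\Pr_Q(\mathcal E,\,Z\le y)\le\exp(y)\Pr_{Q'}(\mathcal E)$. So $\Pr_Q(Z\le y)\le\exp(y)$ for all $y$, and
$$\Pr\nolimits_Q(Z\le y)\le4L\exp(y-h)\qquad(y\ge0).\tag{13}$$
Integrating over $y\le h$ gives
$$E_Q(h-Z)_+\le4L+1.\tag{14}$$

**Part (a).** Extend the collision-free pairs of each slot to an allocation. Its gap is at most the loss of the slot. Let $\lambda_a$ be the expected number of slots extended to $a$. Then $\sum_a\lambda_ag(a)\le\bar R(T)$, and for every confusing $Q'$,
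$$\sum_a\lambda_a\sum_{e\in a}d(Q_e,Q'_e)\ge E_QZ\ge h-4L-1.$$
If the right side is positive, dividing $\lambda$ by it gives a feasible point of (2). Otherwise the claim is trivial.

**Part (b): the instance.** Split both the links and the channels into a first and a second half. Let $E_1$ be the set of pairs of a first-half link and a second-half channel, and let $E_2$ be the reverse. Call these $N^2/2$ pairs *crossing*. Give crossing pairs mean $\frac14$ and all other pairs mean $\frac12$, with Bernoulli rewards. Put
$$d_1=\operatorname{kl}(\tfrac14,\tfrac12)\approx0.131,\qquad d_2=\operatorname{kl}(\tfrac14,\tfrac34)\approx0.549,\qquad\bar d=d_1+d_2.$$

A confusing matrix agrees with $Q$ on the noncrossing pairs, and its crossing entries lie in $\{\frac14,\frac12,\frac34\}$. Its best allocation uses at least two crossing pairs, whose average entry exceeds $\frac12$. So one of these entries is $\frac34$ and another is at least $\frac12$.

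The crossing pairs can be partitioned into $N/2$ allocations, each of gap $N/4$. Giving each of them weight $1/\bar d$ is therefore feasible in (2), and
$$c(Q)\le N^2/(8\bar d).\tag{15}$$

Conversely, take any $e\in E_1$ and $f\in E_2$. Raising one of them to $\frac12$ and the other to $\frac34$ gives a confusing matrix, because $\{e,f\}$ extends to an allocation by noncrossing pairs.

**Eight likelihood ratios.** For a crossing pair $e$, let $n_e$ now be its number of samples in the $T$ slots, and let $Y_e$ be the sum of these samples minus $n_e/4$. For $j=1,2$, its log-likelihood ratio against the mean $(1+j)/4$ is
$$Z_e^j=d_jn_e-j(\ln3)Y_e.\tag{16}$$

Fix distinct $e,e'\in E_1$ and distinct $f,f'\in E_2$. Put
$$\nu=n_e+n_{e'}+n_f+n_{f'},\qquad W=Y_e-Y_{e'}+Y_f-Y_{f'}.$$
Consider the eight variables
$$\xi=Z^j_p+Z^{3-j}_{p'}-h,\qquad p\in\{e,e'\},\quad p'\in\{f,f'\},\quad j\in\{1,2\}.$$
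By (14), each has a negative part with expectation at most 17. Each $Y$ is the final value of a zero-mean martingale, so $E\sum\xi=2\bar d\,E\nu-8h$. Hence
$$E\sum|\xi|\le2\bar d\,E\nu-8h+272.$$

Each of $Z^j_e-Z^j_{e'}$ and $Z^j_f-Z^j_{f'}$ is a difference of two of the variables $\xi$. By (16),
$$d_2Z^1_e-d_1Z^2_e=-(d_2-2d_1)(\ln3)\,Y_e,$$
and $d_2\ne2d_1$. It follows that $|W|\le C\sum|\xi|$, and so
$$E|W|\le C\big(2\bar d\,E\nu-8h+272\big).\tag{17}$$

**The fluctuation cannot be avoided.** A single sample adds at most $\ln3<2$ to any $Z^j_e$. So $\nu<h/4$ implies $Z^1_e+Z^2_f\le h/2$. By (13), this has probability at most $16\exp(-h/2)\le\frac12$ once $h$ exceeds an absolute constant.

View $W$ as the final value of a martingale indexed by slots. Let $W'$ be its value at the first slot in which the running count $\nu$ reaches $h/4$, or at slot $T$ if there is none. Samples within a slot are independent and have variance $3/16$, so
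$$E(W')^2\ge\frac3{16}\cdot\frac h8.$$
The stopped martingale uses at most four samples per slot and at most $h/4+4$ in total. The sum of its squared increments is thus at most $Ch$. Burkholder's inequality bounds the fourth moment of a martingale by $C$ times the second moment of that sum, so $E(W')^4\le Ch^2$. By optional stopping and Hölder's inequality,
$$E|W|\ge E|W'|\ge\frac{(E(W')^2)^{3/2}}{(E(W')^4)^{1/2}}\ge\frac{\sqrt h}C.$$
Together with (17), this gives absolute constants $\kappa_1,h_0>0$ such that
$$E\nu\ge\frac4{\bar d}\big(h+\kappa_1\sqrt h\big)\qquad\text{whenever }h\ge h_0.$$

Average this inequality over all choices of $e,e',f,f'$. The expected number of samples per crossing pair is then at least $(h+\kappa_1\sqrt h)/\bar d$ on average. Each crossing sample contributes $\frac14$ to the loss, and no link has a mean above $\frac12$. With (15), we obtain
$$\bar R(T)\ge\frac{N^2}{8\bar d}\big(h+\kappa_1\sqrt h\big)\ge c(Q)\,h+\frac{\kappa_1}{8\bar d}N^2\sqrt h.\tag{18}$$

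**Conclusion.** If some two-point instance has regret exceeding its own $c(\cdot)\ln T$ by $N^2\sqrt{\ln T}$, we are done. Otherwise Lemma 3, with $L=4$, gives $1+R^*(T)\le2N^2\ln T$. Hence $h\ge\ln T-\ln(2N^2\ln T)$.

For $\ln T\ge C_0\ln^2N$ with $C_0$ large, this implies $h\ge\max\{h_0,\frac12\ln T\}$. Then (18) yields
$$\bar R(T)-c(Q)\ln T\ge\frac{\kappa_1}{8\bar d}N^2\sqrt{\tfrac12\ln T}-\frac{N^2}2\ln(2N^2\ln T).$$
Increasing $C_0$ makes the second term at most half of the first. ∎
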